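# A SHORT PROOF OF THE STEADY-STATE THEOREM FOR NLMS WITH DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Nascimento's theorem on the steady-state bias, MSD and MSE of the NLMS algorithm when the noise is uncorrelated with the regressor but depends on it. The data are stationary and uniform-mixing, with finite second moments and a nonsingular regressor covariance. For the MSE, the regressor is also bounded.

No mixing rate is needed for the limits as the step-size $\mu$ tends to zero. None is needed for the variance terms of order $\mu$ either, provided that the series defining them converges. The coefficients of $\mu$ in the original statement are incorrect in general, as an exactly solvable example shows. We correct them, and obtain the complete first-order expansions when the square roots of the mixing coefficients are summable.

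## 1. INTRODUCTION

Nascimento [11] showed that the normalized LMS (NLMS) algorithm can remain biased however small its step-size is. For stationary, uniform-mixing data, he gave expressions for the bias, the mean-square deviation (MSD) and the mean-square error (MSE), and outlined a long proof based on an averaging theorem from [13]. Here we replace averaging theory by a telescoping sum and an energy balance, both written directly in steady state. The only result on mixing sequences that we quote is the classical covariance inequality.

The theorem of [11] is stated with the symbol "$\approx$". If this means that the error vanishes as $\mu\to0$, the theorem is true, apart from misprints, and we prove it under its original hypotheses. If it means that the error is $o(\mu)$, the theorem is false, and we prove a corrected version. This section sets up the problem and relates our argument to earlier ones.

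### 1.1. The NLMS error equation

Let $y(k)=w_*^Tx_k+v(k)$, where $x_k\in\mathbb R^M$ is the regressor and $w_*$ is the Wiener filter, so that $\mathrm E\,v(k)x_k=0$. Throughout, the sequence $\xi_k=(x_k,v(k))$ is strictly stationary, with finite second moments and

$$R=\mathrm E\,x_0x_0^T>0,\qquad \sigma_v^2=\mathrm E\,v^2(0).$$

Given $a>0$, a step-size $0<\mu\le1$ and a deterministic $w_0$, NLMS computes

$$w_{k+1}=w_k+\frac{\mu\,e(k)\,x_k}{a+\|x_k\|^2},\qquad e(k)=y(k)-w_k^Tx_k .$$

The weight error is $\tilde w_k=w_*-w_k$. Define

$$A_k=\frac{x_kx_k^T}{a+\|x_k\|^2},\qquad H=\mathrm E A_0,\qquad b=\mathrm E\,\frac{v(0)x_0}{a+\|x_0\|^2},\qquad \beta=H^{-1}b .$$

The matrix $H$ is called $R^{(n)}$ in [11]. We have $0\le A_k\le I$, and $H>0$ because $R>0$.

The estimation error of the filter $w_*+\beta$, and the corresponding update direction, are

$$u(k)=v(k)-x_k^T\beta,\qquad g_k=\frac{u(k)\,x_k}{a+\|x_k\|^2}.$$

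Note that $\mathrm E\,g_k=b-H\beta=0$. Also, $g_k$ is square-integrable, since $\|g_k\|\le|u(k)|/(2\sqrt a)$. In these variables $e(k)=u(k)+x_k^T(\tilde w_k+\beta)$, and $\tilde w_k+\beta$ is a solution of

$$z_{k+1}=z_k-\mu\,(A_kz_k+g_k). \tag{1}$$

For a simple example, let $x_k$ be iid and uniform on $\{\pm1,\pm2\}$, let $y(k)=5\,\mathrm{sign}(x_k)$, and take $a=2$. Then $w_*=3$, but $\beta=1/3$, and $\mathrm E\,w_k\to10/3$ for every $\mu\in(0,1]$. We solve this example exactly in Section 3.

### 1.2. Relation to earlier analyses

The proof outlined in [11] starts from a theorem in [13, Ch. 9] that compares the algorithm with a partially averaged recursion. Related approximations for dependent data appear in [12, 4], and the perturbation expansion of [1] refines them.

The closest recent results concern stochastic approximation with *Markovian* data, and they already contain a bias of order $\mu$ or a Lyapunov equation for the covariance. Huo, Chen and Xie [6] combine finite-time Lyapunov bounds, coupling, and an analysis of the stationary law. Lauand, Kontoyiannis and Meyn [9] use drift conditions, fourth-moment bounds and Poisson's equation. Zhang and Xie [15] reach a Gaussian approximation through a chain of auxiliary recursions. These works go further than we do in other directions, but they do not cover general uniform-mixing data.

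Our ingredients have well-known sources:

- The series for the stationary solution is standard [3], as is proving stability over blocks of mixing data (see [5]).
- The comparison recursion is the partially averaged system of [13].
- Equating energies in steady state is the method of [14].
- The telescoping sum is a finite, covariance form of the Poisson-equation and perturbed-test-function techniques [10, 8].

The simplification comes from the way these are combined. We prove stability only for each *fixed* $\mu$, with no control of the constants, and use it only to know that the steady-state variance is finite. We then bound the averaging error by a vanishing fraction of this unknown variance. Thus we need no transient estimate uniform in $\mu$, no moments above the second, and no Markov structure.

## 2. STEADY STATE OF NLMS

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|Y\|_1,\|Y\|_2,\|Y\|_\infty$ for the $L^p$ norms of a random quantity. The symbols $O$ and $o$ refer to $\mu\to0$, with the distribution of the data fixed.

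### 2.1. Mixing results

We index the data by $k\in\mathbb Z$, passing to the two-sided stationary extension if necessary. For $n\ge1$, let $\phi(n)$ be the supremum of $|P(F\mid G)-P(F)|$ over $F\in\sigma(\xi_i:i\ge n)$ and $G\in\sigma(\xi_i:i\le0)$ with $P(G)>0$. The data are *uniform-mixing* if $\phi(n)\to0$, which we assume from now on.

The covariance inequality ([7]; see [2, §20]) states that if the scalar $Y$ is a function of $\{\xi_i:i\le j\}$ and the scalar $f$ is a function of $\{\xi_i:i\ge j+n\}$, then

$$|\mathrm{Cov}(f,Y)|\le2\phi(n)\,\|f\|_\infty\|Y\|_1,\qquad |\mathrm{Cov}(f,Y)|\le2\phi(n)^{1/2}\|f\|_2\|Y\|_2, \tag{2}$$

whenever the norms on the right are finite.

Call a sequence *causal* if $Y_k=F(\xi_{k-1},\xi_{k-2},\dots)$ for a measurable $F$ that does not depend on $k$. Causal sequences are jointly stationary with the data.

**Lemma 1 (Stationary solution).** *For each $\mu\in(0,1]$, recursion (1) has a causal, square-integrable solution $z_k$, and $\|\tilde w_k+\beta-z_k\|_2\to0$ as $k\to\infty$.*

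**Proof:** Let $\Phi_{k,j}=(I-\mu A_{k-1})\cdots(I-\mu A_j)$, with $\Phi_{j,j}=I$. For any vector $p$,

$$\|(I-\mu A_k)p\|^2\le\|p\|^2-\mu\,p^TA_kp .$$

So each factor has norm at most one, and it preserves the length of $p$ only if $A_kp=0$, in which case it fixes $p$. Hence $\|\Phi_{N,0}\|<1$ whenever $A_0+\dots+A_{N-1}$ is nonsingular.

By (2), the autocovariances of the entries of $A_k$ tend to zero, so $(A_0+\dots+A_{N-1})/N\to H>0$ in mean square. We can therefore fix $N$ with $\mathrm E\|\Phi_{N,0}\|^2<1$, and then fix $L$ with

$$\rho=\mathrm E\|\Phi_{N,0}\|^2+2\phi(L)<1 .$$

Put $K=L+N$. If $Y\ge0$ is an integrable function of $\{\xi_i:i<j\}$, then (2) gives

$$\mathrm E\,Y\|\Phi_{j+K,j}\|^2\le\mathrm E\,Y\|\Phi_{j+K,j+L}\|^2\le\rho\,\mathrm E\,Y .$$

Iterating over consecutive blocks of length $K$, we obtain

$$\mathrm E\,Y\|\Phi_{k,j}\|^2\le\rho^{\lfloor(k-j)/K\rfloor}\,\mathrm E\,Y,\qquad k\ge j. \tag{3}$$

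By (3), the terms of the series $z_k=-\mu\sum_{j<k}\Phi_{k,j+1}\,g_j$ have summable $L^2$ norms. The series thus converges in $L^2$ and almost surely, and it is a causal solution of (1). Finally,

$$\tilde w_k+\beta-z_k=\Phi_{k,0}(\tilde w_0+\beta-z_0),$$

which tends to zero in $L^2$, again by (3). ♢

From now on, $z_k$ denotes this solution. The next lemma says that a slowly varying causal sequence is nearly uncorrelated with the current data.

**Lemma 2 (Telescoping).** *Let $Y_k$ be causal and let $f_k=f(\xi_k)$, both scalar. Suppose that both are square-integrable, or that $f$ is bounded and $Y_k$ is integrable. Then, for every $L\ge1$,*

$$\mathrm{Cov}(f_0,Y_0)=\sum_{n=1}^{L}\mathrm{Cov}(f_n,\,Y_1-Y_0)+\mathrm{Cov}(f_L,Y_0). \tag{4}$$

*In particular, for bounded $f$,*

$$|\mathrm{Cov}(f_0,Y_0)|\le2\|f\|_\infty\big(L\,\|Y_1-Y_0\|_1+\phi(L)\,\|Y_0\|_1\big). \tag{5}$$

**Proof:** By stationarity, $\mathrm{Cov}(f_n,Y_1)=\mathrm{Cov}(f_{n-1},Y_0)$, so the sum in (4) telescopes. To obtain (5), bound each term of the sum by $2\|f\|_\infty\|Y_1-Y_0\|_1$ and apply (2) to the last term. ♢

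### 2.2. Bias, MSD and MSE

With these lemmas, four tasks remain:

1. Decouple quadratic forms in the weight error from the current data.
2. Show by an energy balance that $A_k$ may be replaced by $H$ in (1).
3. Compute the covariance of the resulting recursion.
4. Evaluate the terms of the MSD and MSE that are linear in $z_k$.

The first three use no mixing rate. The expressions involve the following quantities, each defined when its series converge:

$$S=\mathrm E\,g_0g_0^T+\sum_{n=1}^\infty\mathrm E\,g_ng_0^T+\sum_{n=1}^\infty\mathrm E\,g_0g_n^T,\qquad H\Omega+\Omega H=S,$$

$$m=H^{-1}\sum_{n=1}^\infty\mathrm E\,A_ng_0,\qquad c=\sum_{n=1}^\infty\mathrm E\,u(n)\,x_n^Tg_0 .$$

Since $H>0$, the Lyapunov equation determines $\Omega$ uniquely.

**Theorem 1.** *Let $\{x_k,v(k)\}$ be stationary and uniform-mixing, with finite second moments, $R>0$ and $\mathrm E\,v(0)x_0=0$. In the statements marked $(\dagger)$, assume also that $x_k$ is bounded. For each $\mu\in(0,1]$, the limits*

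$$\bar w=\lim_{k\to\infty}\mathrm E\,\tilde w_k,\qquad \mathrm{MSD}=\lim_{k\to\infty}\mathrm E\|\tilde w_k\|^2,\qquad \mathrm{MSE}=\lim_{k\to\infty}\mathrm E\,e^2(k)\quad(\dagger)$$

*exist, and they behave as follows when $\mu\to0$.*

**(a) Limiting values.** *With no further assumption,*

$$\bar w\to-\beta,\qquad \mathrm{MSD}\to\|\beta\|^2,\qquad \mathrm{MSE}\to\sigma_v^2+\beta^TR\beta\quad(\dagger).$$

**(b) Variance terms.** *If $\sum_{n\ge1}\mathrm E\,g_ng_0^T$ converges, then*

$$\lim_{k\to\infty}\mathrm E\,(\tilde w_k+\beta)(\tilde w_k+\beta)^T=\mu\Omega+o(\mu),\qquad \mathrm{MSD}=\|\bar w\|^2+\mu\operatorname{tr}\Omega+o(\mu),$$

$$\lim_{k\to\infty}\mathrm E\big(x_k^T(\tilde w_k+\beta)\big)^2=\mu\operatorname{tr}(R\Omega)+o(\mu)\quad(\dagger).$$

**(c) Complete expansions.** *Suppose that $\sum_n\phi(n)^{1/2}<\infty$, or that $v(k)$ is bounded and $\sum_n\phi(n)<\infty$. Then the series for $S$, $m$ and $(\dagger)$ $c$ converge absolutely, and*

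*Average value:*
$$\bar w=-\beta+\mu m+O(\mu^{3/2}),$$

*MSD:*
$$\mathrm{MSD}=\|\beta\|^2+\mu\big(\operatorname{tr}\Omega-2\beta^Tm\big)+o(\mu),$$

*MSE $(\dagger)$:*
$$\mathrm{MSE}=\sigma_v^2+\beta^TR\beta+\mu\big(\operatorname{tr}(R\Omega)-2\beta^TRm-2c\big)+o(\mu).$$

**Proof:** By Lemma 1, all the limits in $k$ exist and can be computed with $z_k$ in place of $\tilde w_k+\beta$. Since $\mathrm E\,u^2(0)=\sigma_v^2+\beta^TR\beta$, this gives

$$\begin{aligned}
\bar w&=-\beta+\mathrm E z_0,\\
\mathrm{MSD}&=\|\beta\|^2-2\beta^T\mathrm E z_0+\mathrm E\|z_0\|^2,\\
\mathrm{MSE}&=\sigma_v^2+\beta^TR\beta+2\,\mathrm E\,u(0)x_0^Tz_0+\mathrm E(x_0^Tz_0)^2\quad(\dagger).
\end{aligned} \tag{6}$$

Let

$$q_k=-\mu\sum_{l\ge0}(I-\mu H)^l g_{k-1-l}$$

be the causal solution of (1) with $H$ in place of $A_k$. Put

$$r_k=z_k-q_k,\qquad P=\mathrm E\,q_0q_0^T,\qquad s^2=\mu+\|z_0\|_2^2+\|q_0\|_2^2 .$$

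At this point we know only that $s$ is finite for each $\mu$. Subtracting the two recursions gives

$$r_1=r_0-\mu d,\qquad d=A_0z_0-Hq_0=Hr_0+(A_0-H)z_0,\qquad \|d\|_2\le2s. \tag{7}$$

*Step 1: Decoupling.* Both $z_0$ and $r_0$ have $L^2$ norm at most $2s$. By (1), (7) and $\sqrt\mu\le s$, their increments satisfy

$$\|z_1-z_0\|_2\le\mu\,(s+\|g_0\|_2)=O(\sqrt\mu\,s),\qquad \|r_1-r_0\|_2\le2\mu s .$$

Let $Y_k$ be an entry of $z_kz_k^T$ or of $r_kz_k^T$. By the Cauchy–Schwarz inequality, $\|Y_0\|_1=O(s^2)$ and $\|Y_1-Y_0\|_1=O(\sqrt\mu\,s^2)$. Taking $L=\lceil\mu^{-1/4}\rceil$ in (5), we find $\mathrm{Cov}(f_0,Y_0)=o(s^2)$ for each fixed bounded $f$. Apply this to the entries of $A_0$ and, under $(\dagger)$, to those of $x_0x_0^T$:

$$\mathrm E\,r_0^T(A_0-H)z_0=o(s^2),\qquad \mathrm E(x_0^Tz_0)^2=\mathrm E\,z_0^TRz_0+o(s^2)\quad(\dagger). \tag{8}$$

*Step 2: Energy balance.* Stationarity gives $\mathrm E\|r_1\|^2=\mathrm E\|r_0\|^2$. By (7), this says that $2\,\mathrm E\,r_0^Td=\mu\,\mathrm E\|d\|^2$. Hence, by (8),

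$$\mathrm E\,r_0^THr_0=\frac\mu2\,\mathrm E\|d\|^2-\mathrm E\,r_0^T(A_0-H)z_0=o(s^2).$$

Since $H>0$, we conclude that $\|r_0\|_2=o(s)$. Now $s^2\le\mu+3\operatorname{tr}P+2\|r_0\|_2^2$, and for small $\mu$ the last term can be absorbed into the left-hand side. Therefore

$$s^2=O(\mu+\operatorname{tr}P),\qquad \mathrm E\,z_0z_0^T=P+o(s^2). \tag{9}$$

*Step 3: The matrix $P$.* Choose orthonormal coordinates in which $H=\operatorname{diag}(\lambda_i)$. Write $t_i=1-\mu\lambda_i\in[0,1)$ and $\Gamma(n)=\mathrm E\,g_ng_0^T$. Then

$$P_{ij}=\mu^2\sum_{l,l'\ge0}t_i^{\,l}\,t_j^{\,l'}\,\Gamma_{ij}(l'-l).$$

Summing the geometric series along each diagonal $l'-l=n$, we get

$$P_{ij}=\frac{\mu}{\lambda_i+\lambda_j-\mu\lambda_i\lambda_j}\Big[\Gamma_{ij}(0)+\sum_{n\ge1}t_j^n\,\Gamma_{ij}(n)+\sum_{n\ge1}t_i^n\,\Gamma_{ji}(n)\Big]. \tag{10}$$

By (2), $\Gamma(n)\to0$, while $\mu\sum_{n\ge1}t_i^n\le1/\lambda_i$. Hence $P\to0$, and $s\to0$ by (9). Part (a) now follows from (6).

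If $\sum_{n\ge1}\Gamma(n)$ converges, Abel's theorem applied to (10) gives

$$P_{ij}/\mu\to S_{ij}/(\lambda_i+\lambda_j)=\Omega_{ij}.$$

By (8) and (9), we then have $s^2=O(\mu)$ and

$$\mathrm E\,z_0z_0^T=\mu\Omega+o(\mu),\qquad \mathrm E(x_0^Tz_0)^2=\mu\operatorname{tr}(R\Omega)+o(\mu)\quad(\dagger). \tag{11}$$

Finally, $\mathrm{MSD}=\|\bar w\|^2+\mathrm E\|z_0\|^2-\|\mathrm E z_0\|^2$, and $\mathrm E z_0=\mathrm E r_0=o(\sqrt\mu)$. This proves (b).

*Step 4: Linear terms.* Assume either hypothesis of (c). Let $f_k$ be an entry of $A_k$, of $g_k$ or, under $(\dagger)$, of $u(k)x_k$. These variables are square-integrable, and they are bounded if $v(k)$ is. In both cases (2) provides a constant $C$, independent of $\mu$, such that

$$\sum_{n\ge1}|\mathrm{Cov}(f_n,Y)|\le C\|Y\|_2$$

for every square-integrable function $Y$ of $\{\xi_i:i\le0\}$. Taking for $Y$ the entries of $g_0$ shows that the series for $S$, $m$ and $c$ converge absolutely. In particular (11) holds, and $\|z_0\|_2=O(\sqrt\mu)$.

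Apply (4) to each entry of $z_k$, let $L\to\infty$, and substitute $z_1-z_0=-\mu(g_0+A_0z_0)$. The result is

$$\mathrm{Cov}(f_0,z_0)=-\mu\sum_{n\ge1}\mathrm{Cov}(f_n,\,g_0+A_0z_0)=-\mu\sum_{n\ge1}\mathrm E\,f_ng_0+O(\mu^{3/2}). \tag{12}$$

Taking expectations in (1) gives $\mathrm E\,A_0z_0=0$. So (12), used for the entries of $A_k$, yields

$$\mathrm E z_0=-H^{-1}\mathrm E\,(A_0-H)z_0=\mu m+O(\mu^{3/2}).$$

Since $\mathrm E\,u(0)x_0=-R\beta$, the same formula, used for the entries of $u(k)x_k$, yields

$$\mathrm E\,u(0)x_0^Tz_0=-\mu\,\beta^TRm-\mu c+O(\mu^{3/2})\quad(\dagger).$$

Substituting these two expressions and (11) into (6) proves (c). ♢

**Comparison with the statement in [11].** We do not need the assumption $b\ne0$ made there. Its condition $\sup_k\|x_k\|<\infty$ is the same as $(\dagger)$, because for ergodic data this supremum is almost surely constant. Our variance term in the MSE can be put in the Kronecker form used there, since

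$$\operatorname{tr}(R\Omega)=\operatorname{vec}(R)^T(H\otimes I+I\otimes H)^{-1}\operatorname{vec}(S).$$

Several differences appear to be misprints in [11]. They are the sign of the average value, the missing trace and the one-sided sum in the MSD, and the missing square and the order of the factors in the MSE. Two differences are substantive:

- In [11], $S$ is formed from $h_k=v(k)x_k/(a+\|x_k\|^2)-b$. The correct driving noise is $g_k=h_k-(A_k-H)\beta$.
- The terms containing $m$ and $c$ are absent from [11], although they are of order $\mu$.

Thus every term that appears in [11] is obtained, in corrected form, in parts (a) and (b), with no mixing rate. The rate in (c) is used only to evaluate the omitted terms.

## 3. VERIFICATION

We check both corrections on a model that can be solved without Theorem 1. As in Section 1.1, let $x_k\in\{\pm1,\pm2\}$, $y(k)=5\,\mathrm{sign}(x_k)$ and $a=2$. Put $\eta_k=1$ if $|x_k|=1$ and $\eta_k=-1$ if $|x_k|=2$. Let $\eta_k$ be a stationary symmetric Markov chain with $\mathrm E\,\eta_n\eta_0=\gamma^n$, where $0\le\gamma<1$. The signs of the $x_k$ are iid, equiprobable and independent of this chain. The data are bounded, and $\phi(n)$ decays geometrically.

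Direct computation gives $w_*=3$, $R=\sigma_v^2=5/2$, $H=1/2$, $\beta=1/3$, and

$$A_k=\tfrac12-\tfrac16\eta_k,\qquad h_k=\tfrac12\eta_k,\qquad g_k=\tfrac59\eta_k,\qquad u(k)x_k=-\tfrac56+\tfrac52\eta_k .$$

*Independent data ($\gamma=0$).* Here $z_0$ is independent of $\xi_0$. The first two moments of (1) give $\mathrm E z_0=0$ and $(2H-\mu\,\mathrm E A_0^2)\,\mathrm E z_0^2=\mu\,\mathrm E g_0^2$. Therefore, exactly,

$$\bar w=-\frac13,\qquad \mathrm{MSD}=\frac19+\frac{25}{81}\cdot\frac{\mu}{1-5\mu/18},\qquad \mathrm{MSE}=\frac{25}{9}+\frac{125}{162}\cdot\frac{\mu}{1-5\mu/18}.$$

The coefficients of $\mu$ are $25/81$ and $125/162$, as Theorem 1 predicts. The expressions of [11] give $1/4$ and $5/8$, so they are not accurate to order $\mu$ even for bounded iid data.

*Correlated data ($\gamma>0$).* Taking expectations in (1) gives $\mathrm E\,\eta_0z_0=3\,\mathrm E z_0$. Multiplying (1) by $\eta_0$, and using $\mathrm E\,\eta_0z_0=\mathrm E\,\eta_1z_1=\gamma\,\mathrm E\,\eta_0z_1$, gives a second linear equation. Their solution is

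$$\mathrm E z_0=-\frac{5\gamma\mu}{27(1-\gamma)+12\gamma\mu},\qquad \mathrm E\,u(0)x_0z_0=\frac{20}{3}\,\mathrm E z_0 .$$

With $\tau=\gamma/(1-\gamma)$, these quantities are $-5\tau\mu/27$ and $-100\tau\mu/81$ to first order. Our definitions give $m=-5\tau/27$ and $c=25\tau/18$, so that $-\beta Rm-c=-100\tau/81$, in agreement. In particular, neither linear term in (6) can be neglected at order $\mu$.

## 4. CONCLUSION

The steady-state expressions for NLMS with dependent noise follow from one telescoping identity and one energy balance, once a square-integrable stationary solution is known to exist. For stationary, uniform-mixing data with finite second moments and $R>0$ (and bounded regressors, for the MSE), this yields the limiting values with no mixing rate. It also yields the variance terms whenever their defining series converges. The complete expansions to order $\mu$, which correct those of [11], were proved under the summability conditions of Theorem 1(c). We have not determined whether convergence of the series for $S$, $m$ and $c$ alone would suffice for them.
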